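# When Can Good Informants Be Found? Exact Approximation Thresholds for Green Security Games with Level-0 Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the green security game with community engagement of Huang et al., a defender recruits $k$ informants and uses their tips to protect $n$ targets. Optimal recruitment against level-0 attackers is NP-hard, and the objective is not submodular. For these attackers, we determine how well the improvement due to informants can be approximated. Suppose that the best informants add at least a fixed fraction $\gamma$ to the value of the routine patrol. Assuming $\mathrm P\ne\mathrm{NP}$, we show that (i) for $\gamma<1/e$, no polynomial-time algorithm guarantees any improvement, even with two targets; (ii) for $1/e<\gamma<\gamma_0$, where $\gamma_0\approx0.420$ is an explicit constant, the best approximation ratio is polynomial in $n$, with an exponent that we identify exactly; and (iii) for $\gamma>\gamma_0$, a constant ratio is achievable. The lower bounds hold with one patrol unit and informants who report every attack of their contacts. The matching algorithm allows arbitrary networks, attack probabilities, reporting intensities and numbers of patrol units.

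## 1 Introduction

Conservation agencies have few rangers for large areas, so they ask local residents to report planned poaching. An agency that pays for such a program wants informants whose tips improve on the patrol it would run anyway.

Huang et al. [8] model this decision as a two-stage game. Against level-0 attackers, who respond only to the routine patrol, they prove that optimal recruitment is NP-hard. They also show that the defender's utility is not submodular, so the usual greedy guarantee does not apply. Their selection algorithms with guarantees enumerate all sets of $k$ informants, and their faster algorithm is a heuristic. This leaves open how much of the benefit of informants an efficient algorithm can secure.

Two effects make the question delicate. First, silence is informative. A ranger can leave a valuable but rarely attacked site only if the informants watch enough of the possible attackers. Second, a released ranger goes where the most attacks are reported, so her usefulness depends on the upper tails of the tip counts.

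In this paper, we show that these two effects determine the answer. Our first contribution is a family of lower bounds, assuming $\mathrm P\neq\mathrm{NP}$. Even if the best informants raise the value of patrolling by 36%, no polynomial-time algorithm can always find informants who raise it at all. Even if they raise it by 41%, no such algorithm can always recover a constant fraction of the increase. More generally, for each $\delta\ge0$ we give an explicit threshold $\gamma_\delta$ below which the ratio $O(n^\delta)$ is unattainable.

Our second contribution is a deterministic polynomial-time algorithm that attains the ratio $O(n^\delta)$ at every fixed level above $\gamma_\delta$. Hence all the thresholds are exact for level-0 attackers.

## 2 Related Work and Background

The closest work is [8]. Its hardness proof concerns exact optimization, and we reuse its encoding of maximum coverage as a social network. Later studies treat strategic informants [18] and community members who patrol [19]. We know of no earlier approximation threshold for the improvement due to recruitment.

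For general decision problems, selecting observations is inapproximable [3, 11]. Those reductions use decision problems that are not available in this game. Liu [13] obtains thresholds at a no-information benchmark for a different task, that of interpreting a given signal. Berker et al. [1] study the complexity of a value of information that is maximized over all payoffs. The observation that a little information can be worthless goes back to Radner and Stiglitz [17], and Moscarini and Smith [15] value many signals through large deviations. Approximating the advantage over a trivial solution is familiar from constraint satisfaction [7].

We write $\alpha=1-1/e$ and use two known results.

**Coverage.** For every $\eta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most an $\alpha+\eta$ fraction [6]. Under randomized Gap-ETH, no algorithm running in time $F(k)\cdot(\text{input size})^{o(k)}$, for any $F$, finds $k$ sets covering an $\alpha+\eta$ fraction, even when a full cover by $k$ sets exists [14].

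**Greedy.** For a nonnegative monotone submodular function, $k'$ greedy steps obtain at least $1-e^{-k'/k}$ times the best value of a set of size at most $k$ [16].

We also borrow two devices. One is to combine submodular objectives by adding their truncations [12]. The other is to describe a sum of $r$ largest entries by a threshold [4]. Optimizing a constant number of submodular objectives at once is studied in [2].

## 3 Model

We recall the level-0 game of [8]. There are $n$ targets and $r$ patrol units, with $1\le r\le n$. An attack on target $i$ gives the defender $R_i^d>0$ if the target is covered and $P_i^d<0$ otherwise. The attacker correspondingly receives $P_i^a<0$ or $R_i^a>0$. Put $g_i=R_i^d-P_i^d$.

A bipartite graph joins potential informants $X$ to attackers $Y$. Each $v\in Y$ independently attacks with probability $p_v$ and draws his target from a distribution $\mathbf q$. A recruited neighbor $u$ reports this attack with probability $w_{uv}$, independently of everything else. If the defender recruits $U\subseteq X$, then $v$ attacks and is reported with probability
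$$a_v(U)=p_v\Big(1-\prod_{u\in U}(1-w_{uv})\Big),$$
where $w_{uv}=0$ for non-edges. Each $a_v$ is monotone and submodular. Let $s(U)=\sum_v a_v(U)$ be the expected number of tips, and let $M=\sum_vp_v>0$ be the expected number of attacks.

Without a tip, the defender follows a routine patrol $\mathbf x_0=(x_1,\dots,x_n)\in[0,1]^n$ with $\sum_i x_i\le r$. With at least one tip, she allocates her units optimally. Her expected utility is $\mathrm{DefEU}(U)$.

In [8], $\mathbf q$ is the quantal response to $\mathbf x_0$, namely $q_i\propto e^{\lambda(x_iP_i^a+(1-x_i)R_i^a)}$, and $\mathbf x_0$ is the optimal commitment against quantal response. Our hard instances satisfy both conditions. Our algorithm needs neither, and takes any rational $\mathbf q$ and $\mathbf x_0$ as part of its input.

### 3.1 The Value of Informants

Since $\mathrm{DefEU}$ may have either sign, we measure what recruitment adds:
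$$\mathrm{Val}(U)=\mathrm{DefEU}(U)-\mathrm{DefEU}(\emptyset),\qquad \mathrm{OPT}=\max_{|U|\le k}\mathrm{Val}(U).$$
The value of the routine patrol, relative to not patrolling, is $B=bM$, where $b=\sum_ix_ig_iq_i$. We call an instance **$\gamma$-valuable** if $\mathrm{OPT}\ge\gamma B$.

Let $V_0$ be the set of reported attackers, and let $N=|V_0|$. An unreported $v$ attacks with conditional probability $\pi_v=(p_v-a_v)/(1-a_v)\le p_v$. We set $\pi_v=1$ if $a_v=1$. The conditional expected number of attacks is
$$A=N+\sum_{v\notin V_0}\pi_v=\sum_v\pi_v+\sum_{v\in V_0}(1-\pi_v).$$
Thus $\mathbb EA=M$, and both $N$ and $A$ have variance at most $s(U)$.

For an integer $d\ge0$ and a real $A\ge d$, draw $d$ independent tips from $\mathbf q$. Let $t_i$ count those that name target $i$, and define
$$W_i(d,A)=g_i\big(t_i+q_i(A-d)\big).$$
This is the expected gain from covering $i$. Let $\psi(W)$ be the sum of the $r$ largest entries of $W$ minus $\sum_ix_iW_i$, and let $H(d,A)=\mathbb E\,\psi(W(d,A))$. An informed defender covers the $r$ largest entries, so
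$$\mathrm{Val}(U)=\mathbb E[H(N,A);\,N\ge1].\tag{1}$$
Here $\mathbb E[Z;\mathcal E]$ means $\mathbb E[Z\mathbf 1_{\mathcal E}]$. The same formulas define $\mathrm{Val}(\mathbf a)$ and $s(\mathbf a)$ for every vector $\mathbf a$ with $0\le a_v\le p_v$.

## 4 Recruiting against Level-0 Attackers

For $\delta\ge0$, put $\nu=1+\delta$ and define
$$\Lambda(\tau)=\alpha(e^\tau-1)+(1-\alpha)\tau,\qquad c_\delta=\sup_{\tau>0}\frac{\tau}{\nu\ln(1+\Lambda(\tau)/\nu)},\qquad\gamma_\delta=\frac{c_\delta}{e}.\tag{2}$$

**Theorem 1.** *Fix $\delta\ge0$ and $\gamma>0$, and consider $\gamma$-valuable instances of the level-0 game.*

1. *If $\gamma>\gamma_\delta$, a deterministic polynomial-time algorithm finds a feasible $U$ with $\mathrm{OPT}\le Kn^\delta\,\mathrm{Val}(U)$, where $K$ depends only on $\gamma$ and $\delta$.*
2. *If $\gamma<\gamma_\delta$, no such algorithm exists for any constant $K$, unless $\mathrm P=\mathrm{NP}$.*
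3. *If $\gamma<1/e$, finding a feasible $U$ with $\mathrm{Val}(U)>0$ is NP-hard, even for $n=2$.*

*Parts 2 and 3 hold with $r=1$ and $w_{uv}=1$ on every edge.*

**Lemma 2.** *We have $1\le c_\delta<1/\alpha$. On $[0,1/(e-1)]$, the function $c_\delta$ decreases continuously and strictly to $1$, and it equals $1$ thereafter.*

The proof is in Appendix A. For $1/e<\gamma<\gamma_0$, it follows that the infimum of achievable exponents is the unique $\delta$ with $\gamma_\delta=\gamma$, unless $\mathrm P=\mathrm{NP}$. The table gives numerical evaluations of (2), which no proof uses.

| Ratio | $O(1)$ | $O(n^{0.1})$ | $O(n^{0.25})$ | $O(n^{0.5})$ | $O(n^{1/(e-1)})$ |
|---|---|---|---|---|---|
| Threshold | 0.420 | 0.400 | 0.381 | 0.369 | $1/e\approx0.368$ |

### 4.1 Complexity Results

Both reductions use a game with parameters $n$, an integer $L\ge2$ and a rational $h>1$. Set $r=1$, $\lambda=\ln2$ and $R_i^a=1$ for all $i$. Target 1 has $P_1^a=1-L$ and $g_1=h2^L$. Every other target has $P_j^a=-1$ and $g_j=1$. The routine patrol covers target 1, so $q_2=\dots=q_n=2^Lq_1$. Thus target 1 is valuable, and the patrol deters most attacks on it.

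**Lemma 3.** *The defender's payoffs can be chosen, with these differences $g_i$, so that covering target 1 is the unique optimal routine patrol against quantal response.*

Given a coverage instance, we make the sets informants and the elements attackers, and keep the budget $k$. Every membership edge has $w_{uv}=1$, and $p_v=M/|Y|$ for a parameter $M$. Put $m=Mq_2$. If $U$ covers a fraction $\sigma$ of $Y$, then $A-N=(1-\sigma)M$, and therefore
$$B=hm,\qquad W_1=g_1t_1+(1-\sigma)hm,\qquad W_j=t_j+(1-\sigma)m\quad(j\ge2).\tag{3}$$
Here $t_i\sim\mathrm{Bin}(\sigma|Y|,\,q_iM/|Y|)$ and $\psi(W)=(\max_{j\ge2}W_j-W_1)_+$.

**Theorem 4.** *For every $\gamma\in(0,1/e)$, it is NP-hard to distinguish $\mathrm{OPT}\ge\gamma B$ from $\mathrm{OPT}=0$ in these games, with $n=2$.*

**Theorem 5.** *For every $\gamma\in(0,\gamma_\delta)$ there is $\delta'>\delta$ such that, for every sufficiently large fixed $n$, it is NP-hard to distinguish $\mathrm{OPT}\ge\gamma B$ from $\mathrm{OPT}\le n^{-\delta'}B$ in these games.*

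The proofs are in Appendix B. If a $1/e$ fraction of the attackers is unwatched, staying at target 1 is worth at least $B/e$. We tune $h$ so that the best alternative is almost always worth less. Full coverage frees the ranger and also makes the largest tip count more extreme. For $\delta=0$, the best alternative improves by a factor close to $c_0\approx1.14$, which explains the threshold $c_0/e$.

Theorem 4 gives part 3 of Theorem 1. Theorem 5 gives part 2, by fixing $n$ with $\gamma/(Kn^\delta)>n^{-\delta'}$. In both proofs, any $U$ whose value exceeds the lower end of the gap covers more than an $\alpha+\eta$ fraction, which is easy to check. The reductions preserve $k$, so they also give the following.

**Corollary 6.** *Under randomized Gap-ETH, the tasks in parts 2 and 3 of Theorem 1 cannot be done in time $F(k)\cdot(\text{input size})^{o(k)}$ for any $F$.*

When all intensities are 1, each set can be evaluated in polynomial time [8]. So under Gap-ETH, the $|X|^k$ enumeration of [8] has the optimal exponent for these tasks, up to a constant factor. Under the same assumption, their greedy search, which evaluates $O(2^k|X|)$ sets, cannot beat the thresholds.

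### 4.2 Finding a Good Set of Informants

We prove a guarantee that holds for all level-0 instances.

**Theorem 7.** *For every $\delta\ge0$ and $\gamma'>\gamma_\delta$, there are a constant $K$ and a deterministic polynomial-time algorithm that returns a feasible $U$ with*
$$\mathrm{OPT}\le\gamma'B+Kn^\delta\,\mathrm{Val}(U).$$

Part 1 of Theorem 1 follows by taking $\gamma'\in(\gamma_\delta,\gamma)$ and using $B\le\mathrm{OPT}/\gamma$. Below, all constants are independent of the instance. We write $U_g$ for the result of $k$ greedy steps on $s(\cdot)$, and $s_g=s(U_g)$. Every feasible $U$ has $s(U)\le s_g/\alpha$. We assume $s_g>0$, since otherwise $\mathrm{OPT}=0$.

#### 4.2.1 Calculating Val(U)

**Lemma 8.**

(a) *If $d\ge1$ and $\rho=\max\{1,d'/d\}$, then*
$$H(d',A')\le\rho H(d,A)+b(\rho A-A')_++D(A'-\rho A)_+,\qquad\text{where }D=H(0,1).$$

(b) $\mathrm{Val}(\mathbf a)\ge D\max\{s(\mathbf a),\,M\Pr[N\ge1]\}$.

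(c) *$\mathrm{Val}(\mathbf a)$ is nondecreasing in each $a_v$.*

**Lemma 9.** *For $\zeta>0$, one can compute $\mathrm{Val}(U)$ within $\zeta(B+\mathrm{Val}(U))$ in deterministic time polynomial in the input size and $1/\zeta$.*

Both lemmas are proved in Appendix C.

#### 4.2.2 Selecting Informants When Tips Are Frequent

We first compare a fixed number $d^*$ of tips with about $\alpha d^*$ tips. We call $(d,d^*)$ **$(\eta,d_0)$-admissible** if $d^*\ge d_0$ and $(\alpha-\eta)d^*\le d\le\alpha d^*$.

If tips have little value, a single level $\theta$ nearly separates the patrolled targets from the others.

**Lemma 10.** *Suppose $\mathbf x_0$ is the indicator of a set $S$ of size $r$. Let $W=W(d,A)$, $\Gamma=H(d,A)$ and $0<\varepsilon\le1/2$. There is $\theta\in[0,\,2bA+6\Gamma/\varepsilon]$ with*
$$\sum_{i\in S}\mathbb E(\theta-W_i)_+\le\varepsilon\theta+\frac{3\Gamma}\varepsilon,\qquad\sum_{j\notin S}\mathbb E(W_j-\theta)_+\le\frac{3\Gamma}\varepsilon.$$

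This reduces the comparison to single targets, which is where $c_\delta$ enters.

**Lemma 11.** *For $c>c_\delta$ and $\varepsilon>0$ there are constants $\eta,d_0,K$ with the following property. Let $(d,d^*)$ be $(\eta,d_0)$-admissible, $q\in[0,1]$, $Z\sim\mathrm{Bin}(d,q)$ and $Z^*\sim\mathrm{Bin}(d^*,q)$. Then for all $z\ge0$ and $n\ge1$,*
$$\Pr[Z^*>cz]\le Kn^\delta\Pr[Z+(d^*-d)q>z]+\varepsilon(q+1/n).$$

**Lemma 12.** *For $c\in(c_\delta,1/\alpha)$ and $\varepsilon>0$ there are constants $\eta,d_0,K$ such that, for $(\eta,d_0)$-admissible $(d,d^*)$ and $A\ge d^*$,*
$$H(d^*,A)\le(c/e+\varepsilon)\,bA+Kn^\delta H(d,A).$$

Concentration then shows that $U_g$ itself is good enough.

**Proposition 13.** *For $c\in(c_\delta,1/\alpha)$ and $\varepsilon>0$ there are constants $s_0,K$ such that $s_g\ge s_0$ implies*
$$\mathrm{OPT}\le(c/e+2\varepsilon)B+Kn^\delta\,\mathrm{Val}(U_g).$$

The proofs are in Appendices D–G.

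#### 4.2.3 Selecting Informants When Tips Are Rare

When $s_g<s_0$, individual attackers matter. We guess the few important ones, and how often an optimal set reports them. For a rational $\varepsilon\in(0,1/5]$ and an integer $s_0\ge1$, put $d_1=\lceil14s_0^2/\varepsilon\rceil$ and $\eta_1=\varepsilon/(8d_1^2)$.

> **Algorithm 1: Candidate sets**
>
> 1. Put $U_g$ in a list $\mathcal L$. If $k<3/(\varepsilon\eta_1)$, add all feasible sets and stop.
> 2. For every $Y_1\subseteq Y$ with $|Y_1|\le3/\eta_1$, define $f_v=a_v$ for $v\in Y_1$ and $f_0=\sum_{v\notin Y_1}\min\{a_v,\eta_1s_g\}$.
> 3. For each such $Y_1$, try all numbers $\hat f_v\in[0,M]$, $v\in Y_1\cup\{0\}$, that are multiples of $\varepsilon M/(|Y_1|+1)$. Put $f=\sum_{v\in Y_1\cup\{0\}}\min\{f_v,\hat f_v\}$.
> 4. For each choice, add to $\mathcal L$ the union of separate greedy runs: $\lfloor(1-2\varepsilon)k\rfloor$ steps on $f$, $\lfloor\varepsilon k\rfloor$ steps on $f_0$, and $\lfloor\varepsilon\eta_1k/3\rfloor$ steps on each $f_v$ with $v\in Y_1$.

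All these functions are monotone and submodular. The list has polynomial size, and each of its sets has at most $k$ members.

**Proposition 14.** *There is a constant $K=K(\varepsilon,s_0)$ such that $s_g<s_0$ implies*
$$\mathrm{OPT}\le(1/e+6\varepsilon)B+K\max_{U\in\mathcal L}\mathrm{Val}(U).$$

The proof is in Appendix H.

*Proof of Theorem 7.* Choose $c\in(c_\delta,1/\alpha)$ and a rational $\varepsilon\in(0,1/5]$ with $c/e+7\varepsilon\le\gamma'$. Take an integer $s_0$ from Proposition 13 and run Algorithm 1. Let $V=\max_{U\in\mathcal L}\mathrm{Val}(U)$. The two propositions give $\mathrm{OPT}\le(c/e+6\varepsilon)B+Kn^\delta V$ for a constant $K\ge1$.

Estimate every candidate by Lemma 9, with an inverse-polynomial $\zeta\le\varepsilon/(3Kn^\delta)$. Return the set $U$ with the largest estimate. Then $(1-\zeta)V\le(1+\zeta)\mathrm{Val}(U)+2\zeta B$, so $V\le2\mathrm{Val}(U)+3\zeta B$. Hence $\mathrm{OPT}\le\gamma'B+2Kn^\delta\mathrm{Val}(U)$. ∎

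## 5 Discussion and Conclusion

Against level-0 attackers, and assuming $\mathrm P\ne\mathrm{NP}$, the approximability of recruitment depends on how much the informants can add. There is no finite ratio below $1/e$, a polynomial ratio between $1/e$ and $\gamma_0$, and a constant ratio above $\gamma_0$.

We have not settled the boundary cases $\gamma=\gamma_\delta$ or optimized the constants. Algorithm 1 has a large running-time exponent, and its purpose is to show that the lower bounds are tight. When tips are frequent enough, greedily maximizing their expected number already suffices. It would be useful to know whether this simple rule always reaches the thresholds. Higher-level attackers, whose target distribution depends on the recruited set, are not covered by our analysis.

# Appendix

For $y\ge m>0$ we use the Poisson rate function
$$I(y,m)=y\ln(y/m)-y+m=\sup_{\tau\ge0}\{\tau y-m(e^\tau-1)\}.$$
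By the Chernoff bound, a binomial variable with mean $m$ reaches $y$ with probability at most $e^{-I(y,m)}$.

## A Proof of Lemma 2

The ratio in (2) tends to $1$ as $\tau\to0$ and to $1/\nu$ as $\tau\to\infty$. So $c_\delta\ge1$, and the supremum is attained whenever it exceeds $1$. Concavity of the logarithm gives
$$\ln(1+\Lambda(\tau))=\ln\big(\alpha e^\tau+(1-\alpha)(1+\tau)\big)>\alpha\tau,$$
and hence $c_0<1/\alpha$.

The ratio decreases strictly in $\nu$, while $\nu$ times the ratio increases. Thus $c_\delta$ is continuous and nonincreasing, and it decreases strictly while it exceeds $1$.

Finally, $c_\delta=1$ exactly when $\nu(e^{\tau/\nu}-1)\le\Lambda(\tau)$ for all $\tau>0$. The two sides have the same linear term. For $j\ge2$, their coefficients of $\tau^j/j!$ are $\nu^{1-j}$ and $\alpha$. So the inequality holds exactly when $\nu\ge1/\alpha$, that is, when $\delta\ge1/(e-1)$. ∎

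## B Proofs of the Complexity Results

**Proof of Lemma 3.** Let $\varepsilon=(h-1)/(hn2^{L+1})$. Take $R_1^d=\varepsilon(n-1)2^L$ and $P_j^d=-\varepsilon$ for $j\ge2$. The $g_i$ determine the other payoffs, and all have the required signs because $\varepsilon n<1$.

Consider a patrol with $x_1=1-z$, so that $\sum_{j\ge2}x_j\le z$. Its utility against quantal response has the sign of
$$2^{Lz}\big(\varepsilon(n-1)-hz\big)+\sum_{j\ge2}4^{-x_j}(x_j-\varepsilon).$$
This vanishes at $z=0$. Since $1\le2^{Lz}\le1+2^Lz$ and $1-2x_j\le4^{-x_j}\le1$, it is at most $z\big(1-h+\varepsilon(n2^L+2)\big)$. That bound is negative for $z>0$. ∎

**Proof of Theorem 4.** Choose a rational $h\in(e,1/\gamma)$, and then $\eta>0$ with
$$h(1/e-\eta)(1-\eta)\ge1,\qquad1-\eta\ge\gamma h.$$
Take $n=2$, $M=|Y|$, and the least $L\ge2$ with $2^{-L}M\le\eta$. Then $Mq_1\le\eta$ and $(1-\eta)M\le m\le M$.

If $\sigma\le\alpha+\eta$, then (3) gives $W_1\ge(1/e-\eta)hm\ge M\ge W_2$ for every outcome. So $\mathrm{Val}(U)=0$.

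If $\sigma=1$, then with probability at least $1-\eta$ nobody attacks target 1. In that event $W_1=0$ and $W_2=M$. So $\mathrm{Val}(U)\ge(1-\eta)m\ge\gamma B$. The coverage theorem completes the proof. ∎

**Proof of Theorem 5.** Fix $c\in(e\gamma,c_\delta)$. By (2), there is $\tau>0$ such that $y=e^{\tau/(\nu c)}$ satisfies $\Lambda(\tau)<\nu(y-1)$. Consequently
$$\nu I(y,1)=\tau y/c-\nu(y-1)<\tau y/c-\Lambda(\tau).$$
Choose a rational $h\in(ey/c,\,y/\gamma)$. It exceeds $1$ because $c<e$ and $y>1$. Choose $\eta>0$ so small that
$$h(1/e-\eta)\ge y/c,\qquad(1-2\eta)y\ge\gamma h,\qquad J:=\tau y/c-\Lambda(\tau)-\eta e^\tau>\nu I(y,1).$$
Pick $\omega$ with $\nu/J<\omega<1/I(y,1)$, and let $\delta'=\omega J-1>\delta$.

For a large fixed $n$, set $m=\lceil\omega\ln n\rceil$. Choose $L\ge2$ with $2^{-L}m\le\eta$, and set $M=m(n-1+2^{-L})$. Then $Mq_2=m$ and $Mq_1\le\eta$. By replicating all elements equally, we may assume that $|Y|$ exceeds any given constant, and in particular $M$.

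*Partial coverage.* Let $\sigma\le\alpha+\eta$. By (3), $W_1\ge ym/c$ always. For $j\ge2$,
$$\ln\mathbb Ee^{\tau W_j}\le m\big(\sigma(e^\tau-1)+(1-\sigma)\tau\big)\le m\big(\Lambda(\tau)+\eta e^\tau\big).$$
Using $x_+\le e^{\tau x}/\tau$, we get
$$\mathrm{Val}(U)\le\sum_{j\ge2}\mathbb E(W_j-ym/c)_+\le\frac{ne^{-mJ}}\tau\le\frac{n^{-\delta'}}\tau.$$
This is at most $n^{-\delta'}B$ for large $n$, because $B=hm$ grows with $n$.

*Full coverage.* Let $\sigma=1$. By Stirling's formula, a Poisson variable with mean $m$ equals $\lceil ym\rceil$ with probability $n^{-\omega I(y,1)+o(1)}$. Since $\omega I(y,1)<1$, for large $n$ the maximum of $n-1$ independent copies reaches $ym$ with probability greater than $1-\eta$.

For fixed $n$, the vector $(t_2,\dots,t_n)$ converges in law to such copies as $|Y|\to\infty$. So the same bound holds for it after enough replication. Also $\Pr[t_1>0]\le\eta$. Hence $\mathrm{Val}(U)\ge(1-2\eta)ym\ge\gamma B$. The coverage theorem completes the proof. ∎

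## C Proofs of Lemmas 8 and 9

**Proof of Lemma 8.** On nonnegative vectors, $\psi$ is nonnegative, convex and positively homogeneous. Adding $\Delta(g_iq_i)_i$ with $\Delta\ge0$ raises $\psi$ by at most $\Delta D$, by subadditivity. It lowers $\psi$ by at most $\Delta b$, since the sum of the $r$ largest entries cannot fall. Hence, for every $d\ge0$,
$$H(d,A')\le H(d,A)+b(A-A')_++D(A'-A)_+.\tag{4}$$

(a) Suppose $d'\le d$. The conditional expectation of $W(d,A)$ given the first $d'$ tips is $W(d',A)$. Jensen's inequality gives $H(d',A)\le H(d,A)$, and (4) at $d'$ finishes this case.

Suppose $d'>d$, and keep a uniformly random subset of $d$ of the $d'$ tips. Given all the tips, the conditional expectation of $\rho W(d,A'/\rho)$ is $W(d',A')$. Thus $H(d',A')\le\rho H(d,A'/\rho)$, and (4) at $d$ finishes the proof.

(b) Jensen's inequality also gives $H(N,A)\ge H(0,A)=DA$. Since $A\ge N$, we have $\mathbb E[A;N\ge1]\ge s(\mathbf a)$. Since $\mathbb EA=M$ and $A\le M$ when $N=0$, we have $\mathbb E[A;N\ge1]\ge M\Pr[N\ge1]$.

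(c) This is a garbling argument [5]. The defender can simulate a smaller vector by discarding tips independently, and play $\mathbf x_0$ if none remain. Her optimal response is at least as good. ∎

**Proof of Lemma 9.** For given $d$ and $A$, the quantity $H(d,A)$ is computable in polynomial time, in the manner of [8, Algorithm 2]. Indeed, the sum of the $r$ largest entries is $\int_0^\infty\min\{r,\#\{i:W_i>z\}\}\,dz$. There are at most $n(d+1)$ breakpoints. For each $z$, a dynamic program over the targets gives the law of the count by tracking the tips used and the entries above $z$.

Round each $\pi_v$ down to a multiple of $\zeta M/|Y|$. Since $\sum_v\pi_v\le M$, the rounded sum over unreported attackers takes at most $|Y|/\zeta+1$ values. A dynamic program over the attackers computes its joint law with $N$, and we evaluate (1) with this law.

Rounding changes $A$ by at most $\zeta M$. By (4) and Lemma 8(b), the error is at most $\zeta M(b+D)\Pr[N\ge1]\le\zeta(B+\mathrm{Val}(U))$. ∎

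## D Proof of Lemma 10

For $z\ge0$, let $F_z=\#\{i\in S:W_i\le z\}$ and $G_z=\#\{j\notin S:W_j>z\}$. Write $\bar F_z$ and $\bar G_z$ for their means. Exactly $r-F_z+G_z$ entries exceed $z$, and $r-F_z$ of them lie in $S$. Therefore
$$\psi(W)=\int_0^\infty\min\{F_z,G_z\}\,dz.\tag{5}$$
We claim that
$$\mathbb E\min\{F_z,G_z\}\ge\frac{\bar F_z\bar G_z}{1+\bar F_z+\bar G_z}.\tag{6}$$

Drop the subscript $z$. Multinomial counts are negatively associated: nondecreasing functions of disjoint groups of counts have nonpositive covariance [9]. Here $F$ is nonincreasing in the counts on $S$, and $G$ is nondecreasing in the others. So $\Pr[F\ge j,G\ge j]\ge\Pr[F\ge j]\Pr[G\ge j]$ for all $j$. Summing over $j$ gives $\mathbb E\min\{F,G\}\ge\mathbb E\min\{F,G'\}$, where $G'$ comes from an independent copy $W'$.

When $F,G'\ge1$, their minimum is at least $FG'/(F+G'-1)$. Thus
$$\mathbb E\min\{F,G'\}\ge\sum_{i\in S,\,j\notin S}\Pr[W_i\le z]\Pr[W_j'>z]\;\mathbb E\Big[\frac1{F+G'-1}\,\Big|\,W_i\le z,\ W'_j>z\Big].$$
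By negative association, the conditional means of $F$ and $G'$ are at most $1+\bar F$ and $1+\bar G$. Jensen's inequality now proves (6).

The function $\bar F_z$ increases to $r$, and $\bar G_z$ decreases to $0$. Let $\theta=\inf\{z\ge0:\bar F_z\ge\max(\varepsilon,\bar G_z)\}$.

- For $z>\theta$, inequality (6) gives $\bar G_z\le(3/\varepsilon)\,\mathbb E\min\{F_z,G_z\}$.
- For $z<\theta$, either $\bar F_z<\varepsilon$ or $\varepsilon\le\bar F_z<\bar G_z$. So $\bar F_z\le\varepsilon+(3/\varepsilon)\,\mathbb E\min\{F_z,G_z\}$.

Integrating over these two ranges and using (5) proves the two inequalities. Finally,
$$\theta\le r\theta\le\sum_{i\in S}\big(\mathbb EW_i+\mathbb E(\theta-W_i)_+\big)\le bA+\varepsilon\theta+3\Gamma/\varepsilon,$$
which gives the bound on $\theta$. ∎

## E Proof of Lemma 11

Assume $q>0$, since the case $q=0$ is trivial. Put $m=d^*q$ and $\ell=\lfloor cz\rfloor+1$, and write
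$$P^*=\Pr[Z^*\ge\ell],\qquad P=\Pr[Z+(d^*-d)q>z].$$
Let $\zeta=(1-c_\delta/c)/2$ and $\eta=\zeta^2/24<1/10$. Choose $\ell_0\ge4/\zeta$ so that $\ln(e\sqrt\ell)\le\zeta^2\ell/4$ for all $\ell>\ell_0$. Take $d_0$ large in terms of these constants and $\varepsilon$.

*Case 1: $z<m-1$.* A binomial variable reaches the floor of its mean with probability at least $1/2$ [10]. Hence $P\ge1/2$, and $P^*\le2P$.

*Case 2: $\ell\le\ell_0$.* Realize $Z$ by keeping a random subset of $d$ of the $d^*$ trials. Any $\ell$ given successes are all kept with probability at least $((d-\ell)/d^*)^\ell\ge2^{-\ell_0}$. Since $\ell>z$, we get $P^*\le2^{\ell_0}P$.

From now on $z\ge m-1$ and $\ell>\ell_0$. Put $j=\lfloor z-m/e\rfloor+2$ and $y=c_\delta(j+m/e)$. Then $z+1<j+m/e\le z+2$. It follows that $j>\alpha m$, and that
$$\max\{j,m\}\le y\le(c_\delta/c)\ell+2c_\delta\le(1-\zeta)\ell.\tag{7}$$

*Case 3: $\ell\ge\eta d^*$.* By (7) and Chebyshev's inequality,
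$$P^*\le\frac m{(\zeta\ell)^2}\le\frac q{\zeta^2\eta^2d^*}\le\varepsilon q.$$

*Case 4: $\ell<\eta d^*$.* Now $q<\eta$ and $j<\eta d^*$. Since $(d^*-d)q\ge m/e$, we have
$$P\ge\Pr[Z=j]\ge\frac{((d-j)q)^j}{j!}(1-q)^d.$$
We use three estimates:
$$(d-j)q\ge(\alpha-2\eta)m\ge\alpha me^{-5\eta},\qquad(1-q)^d\ge e^{-dq/(1-q)}\ge e^{-(\alpha+\eta)m},\qquad j!\le e\sqrt j\,(j/e)^j.$$
Together with (7), they give
$$\ln P\ge-I(j,\alpha m)-6\eta\ell-\ln(e\sqrt\ell)\ge-I(j,\alpha m)-\zeta^2\ell/2.$$

Definition (2) says that $\Lambda(\tau)\ge\nu(e^{\tau/(\nu c_\delta)}-1)$ for all $\tau\ge0$. Therefore
$$I(j,\alpha m)=\sup_{\tau\ge0}\Big\{\frac{\tau y}{c_\delta}-m\Lambda(\tau)\Big\}\le\sup_{\tau\ge0}\Big\{\frac{\tau y}{c_\delta}-m\nu\big(e^{\tau/(\nu c_\delta)}-1\big)\Big\}=\nu I(y,m).$$
By (7) again,
$$I(\ell,m)-I(y,m)=\int_y^\ell\ln\frac xm\,dx\ge\int_y^\ell\frac{x-y}\ell\,dx\ge\frac{\zeta^2\ell}2.$$
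Combining the last three displays gives $P\ge e^{-\nu I(\ell,m)}\ge(P^*)^{1+\delta}$. So either $P^*\le\varepsilon/n$ or $P^*\le(n/\varepsilon)^\delta P$. ∎

## F Proof of Lemma 12

The patrol $\mathbf x_0$ is a mixture of indicators of sets of size at most $r$, and both $H$ and $b$ are affine in $\mathbf x_0$. So it suffices to treat a single set $S$. We pad $S$ to size $r$ with dummy targets that have $q_i=0$.

Let $W=W(d,A)$, $W^*=W(d^*,A)$ and $\Gamma=H(d,A)$. Take $\theta$ from Lemma 10, with a small parameter $\varepsilon'$ chosen below. Splitting the integral (5) for $W^*$ at $c\theta$ gives
$$H(d^*,A)\le\sum_{i\in S}\mathbb E(c\theta-W_i^*)_++\sum_{j\notin S}\mathbb E(W_j^*-c\theta)_+.\tag{8}$$
We bound the terms one at a time. The bounds are homogeneous, so in proving them we scale $g_i$ to $1$ and drop the index. With $m=d^*q$ and $\beta=q(A-d^*)\ge0$,
$$W^*=Z^*+\beta,\qquad W=Z+(d^*-d)q+\beta,\qquad\mathbb EW=\mathbb EW^*=m+\beta.$$

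*Targets in $S$.* Let $m_0=(1-c\alpha)^{-2}$ and $K_1=2e^{2m_0}$. We claim that
$$\mathbb E(c\theta-W^*)_+\le c(1/e+\eta)\,\mathbb EW+K_1\mathbb E(\theta-W)_+.\tag{9}$$

Suppose $m\le m_0$. For large $d_0$ we have $q\le1/2$, so $\Pr[Z=0]\ge e^{-2m_0}$. This implies
$$\theta\le(1/e+\eta)m+\beta+e^{2m_0}\mathbb E(\theta-W)_+.$$
The left side of (9) is at most $(c\theta-\beta)_+$. Since $c\alpha<1$, we have $c-1\le c/e$ and $c<2$, and (9) follows.

Suppose $m>m_0$. From $\theta\le\mathbb EW+\mathbb E(\theta-W)_+$ we get
$$\mathbb E(c\theta-W^*)_+\le(c-1)\mathbb EW+\mathbb E|W^*-\mathbb EW^*|+c\,\mathbb E(\theta-W)_+.$$
The middle term is at most $\sqrt m\le(1-c\alpha)\mathbb EW$. As $(c-1)+(1-c\alpha)=c/e$, (9) follows again.

*Targets outside $S$.* Obtain the $d$ tips by random subsampling from the $d^*$ tips. For $\eta\le1/10$ we have $\mathbb E[W\mid W^*]\ge(d/d^*)W^*\ge W^*/2$. By Jensen's inequality and $1\le c\le2$,
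$$\mathbb E(W^*-c\theta)_+\le\theta\Pr[W^*>c\theta]+\mathbb E(W^*-2\theta)_+\le\theta\Pr[W^*>c\theta]+2\,\mathbb E(W-\theta)_+.$$
Fix $c'\in(c_\delta,c)$, and apply Lemma 11 with $c'$ and $\varepsilon'$. For every $z\ge0$ it gives
$$\Pr[W^*>c'z]\le K'n^\delta\Pr[W>z]+\varepsilon'(q+1/n),$$
where we take $K'\ge1$. Indeed, if $z<\beta$ then $\Pr[W>z]=1$. Otherwise $W^*>c'z$ implies $Z^*>c'(z-\beta)$, and the lemma applies at $z-\beta$.

Take $z=c\theta/c'$. Markov's inequality gives $\theta\Pr[W>z]\le\frac{c'}{c-c'}\mathbb E(W-\theta)_+$. So for a constant $K_2$,
$$\mathbb E(W^*-c\theta)_+\le K_2n^\delta\,\mathbb E(W-\theta)_++\varepsilon'(q+1/n)\theta.\tag{10}$$

*Summation.* Substitute (9) and (10) into (8) and use Lemma 10:
$$H(d^*,A)\le c(1/e+\eta)\,bA+(K_1+2)\varepsilon'\theta+3(K_1+K_2n^\delta)\Gamma/\varepsilon'.$$
We have $\theta\le2bA+6\Gamma/\varepsilon'$, and $K_1$ depends only on $c$. So we first choose $\varepsilon'$ with $2(K_1+2)\varepsilon'\le\varepsilon/2$. We then decrease $\eta$ until $c\eta\le\varepsilon/2$, which keeps Lemma 11 valid. ∎

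## G Proof of Proposition 13

Let $s=\min\{M,s_g/\alpha\}$. Then $\alpha s\le s_g\le s$, and $s(U)\le s$ for every feasible $U$. Put
$$d^*=\lceil s\rceil,\qquad d=\lceil\alpha s-2\sqrt s\,\rceil,\qquad\bar A=M+2\sqrt s.$$
For large $s_0$, the pair $(d,d^*)$ is admissible for Lemma 12, and we have $d\ge1$ and $d^*\le\bar A\le2M$.

Under $U_g$, Chebyshev's inequality shows that $N\ge d$ and $A\le\bar A$ hold together with probability at least $1/2$. Lemma 8(b) then gives $DM\le2\mathrm{Val}(U_g)$. On this event, Lemma 8(a) gives $H(d,\bar A)\le H(N,A)+2DM$. Hence
$$H(d,\bar A)\le6\,\mathrm{Val}(U_g).\tag{11}$$

Let $N^*$ and $A^*$ refer to an optimal set, and put $\rho=\max\{1,N^*/d^*\}$. The variance bounds give $\mathbb E\rho\le1+s^{-1/2}$ and $\mathbb E|A^*-M|\le\sqrt s$. As $4\le s\le M$,
$$\mathbb E(\rho\bar A-A^*)_+\le(1+s^{-1/2})\bar A-M+\sqrt s\le5M/\sqrt s.$$
Lemma 8(a) now yields
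$$\mathrm{OPT}\le(1+s^{-1/2})H(d^*,\bar A)+5B/\sqrt s+DM.$$
Apply Lemma 12 and (11), and note that $b\bar A\le(1+2s^{-1/2})B$. For large $s_0$, the resulting coefficient of $B$ is at most $c/e+2\varepsilon$. The remaining terms are $O(n^\delta)\,\mathrm{Val}(U_g)$. ∎

## H Proof of Proposition 14

If $k<3/(\varepsilon\eta_1)$, the list contains an optimal set, so assume otherwise. Let $U^*$ be optimal, and mark its quantities with a star. In particular, $s^*=s(U^*)\le2s_g\le2s_0$.

*The candidate.* Call $v$ **heavy** if $p_v>\eta_1M$ or $a_v^*>\eta_1s_g$, and **light** otherwise. There are at most $3/\eta_1$ heavy attackers. Consider the iteration in which $Y_1$ is the heavy set and each $\hat f_v$ is $f_v(U^*)$ rounded down. Let $U$ be its output. Put $\ell^*=\sum_{v\text{ light}}a_v^*=f_0(U^*)$ and $\xi=\varepsilon\eta_1/12$. The greedy guarantee gives
$$f(U)\ge(\alpha-3\varepsilon)(s^*-\varepsilon M),\qquad f_0(U)\ge\varepsilon\ell^*/4,\qquad a_v(U)\ge\xi a_v^*\quad(v\in Y_1).$$

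Define $\mathbf a'\le\mathbf a(U)$ as follows. For heavy $v$, let $a_v'=\min\{a_v(U),a_v^*\}$. For light $v$, start from $\min\{a_v(U),\eta_1s_g\}$, and scale these values down if necessary so that their sum is $\ell'=\min\{f_0(U),\ell^*\}$. Lemma 8(c) gives $\mathrm{Val}(\mathbf a')\le\mathrm{Val}(U)$. Also $s(\mathbf a')\ge f(U)$ and $s^*\le M$, so
$$s^*-s(\mathbf a')\le(1/e+4\varepsilon)M.\tag{12}$$

*Two bounds from $U_g$.* Under $U_g$ we have $\Pr[N\ge1]\ge1-e^{-s_g}\ge s_g/(2s_0)$. When $N\ge1$, Lemma 8(a) gives $H(1,1)\le H(N,A)+bA$. Taking expectations,
$$s_gH(1,1)\le2s_0\big(\mathrm{Val}(U_g)+B\big).\tag{13}$$
Since $A^*\le N^*+M$, Lemma 8(b) gives
$$D\,\mathbb E[A^*;N^*\ge1]\le Ds^*(1+M)\le(2+4s_0)\,\mathrm{Val}(U_g).\tag{14}$$

*Bad outcomes.* The **type** of a set of reported attackers is $(C,j)$, where $C$ is its heavy part and $j$ is its number of light members. Call a type **bad** if $|C|+j>d_1$, or if $j\ge1$ and $\ell^*\le s_g/d_1$. Call every other type with $|C|+j\ge1$ **good**.

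Using $\mathbb E[N^*(N^*-1)]\le(s^*)^2$ for the first condition and a union bound for the second, we get
$$\mathbb E[N^*;\text{bad}]\le\frac{(s^*)^2}{d_1}+\frac{s_g(1+s^*)}{d_1}\le\frac{7s_0s_g}{d_1}.$$
Lemma 8(a) gives $H(N^*,A^*)\le N^*H(1,1)+DA^*$ when $N^*\ge1$. By (13) and the choice of $d_1$,
$$\mathbb E[H(N^*,A^*);\text{bad}]\le\varepsilon\big(\mathrm{Val}(U_g)+B\big)+D\,\mathbb E[A^*;\text{bad}].\tag{15}$$

*Probabilities of good types.* Fix a good type $(C,j)$. For heavy attackers, $\xi a_v^*\le a_v'\le a_v^*$. So the heavy part equals $C$ at least $\xi^{|C|}$ times as often under $\mathbf a'$ as under $\mathbf a^*$.

Under $\mathbf a^*$, the probability of exactly $j$ light reports is at most $(\ell^*)^j/j!$. Under $\mathbf a'$, every light entry is at most $\eta_1s_g\le1/2$. If $j\ge1$, then $\ell^*>s_g/d_1$, and so $\ell'-j\eta_1s_g\ge\varepsilon\ell^*/8$. Summing over ordered choices of $j$ distinct light attackers, the probability of exactly $j$ light reports is at least
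$$\frac{(\ell'-j\eta_1s_g)^j}{j!}\prod_{v\text{ light}}(1-a_v')\ge e^{-4s_0}\frac{(\varepsilon\ell^*/8)^j}{j!}.$$
This also holds for $j=0$. Since $\xi\le\varepsilon/8$, every good type is at most $K_3=e^{4s_0}\xi^{-d_1}$ times as likely under $\mathbf a^*$ as under $\mathbf a'$.

*Values of good types.* Compare any outcome under $\mathbf a'$ with any outcome under $\mathbf a^*$ of the same good type $(C,j)$. They have the same number of tips. Recall that $\pi_v=p_v-a_v+a_v\pi_v$, and that $\pi_v\le\eta_1M$ for light $v$.

Let $M_0=\sum_{v\text{ light}}p_v$. The unreported light attackers contribute at most $M_0-\ell'+2s_0\eta_1M$ to $A'$, and at least $M_0-\ell^*-d_1\eta_1M$ to $A^*$. Since $(2s_0+d_1)\eta_1\le\varepsilon$,
$$A'-A^*\le\Delta(C):=\sum_{v\in Y_1\setminus C}(\pi_v'-\pi_v^*)+\ell^*-\ell'+\varepsilon M.$$
We have $\Delta(C)\ge0$, because $\pi_v$ is nonincreasing in $a_v$. For heavy $v$,
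$$(1-a_v^*)(\pi_v'-\pi_v^*)\le(1-a_v')\pi_v'-(1-a_v^*)\pi_v^*=a_v^*-a_v'.$$
So when $C$ is drawn under $\mathbf a^*$, inequality (12) gives
$$\mathbb E\Delta(C)\le s^*-s(\mathbf a')+\varepsilon M\le(1/e+5\varepsilon)M.$$

Lemma 8(a) gives $H(N^*,A^*)\le H(N',A')+b\Delta(C)+DA^*$ for the two outcomes. Average this within each good type, and then sum with the type probabilities under $\mathbf a^*$:
$$\mathbb E[H(N^*,A^*);\text{good}]\le K_3\mathrm{Val}(\mathbf a')+(1/e+5\varepsilon)B+D\,\mathbb E[A^*;\text{good}].$$
Adding (15) and applying (14), we conclude that
$$\mathrm{OPT}\le(1/e+6\varepsilon)B+K_3\mathrm{Val}(U)+(3+4s_0)\,\mathrm{Val}(U_g).$$
Both $U$ and $U_g$ belong to $\mathcal L$. ∎
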